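\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\idle}{\mathrm{i}}
\newcommand{\new}{\mathrm{n}}
\newcommand{\retx}{\mathrm{x}}
\newcommand{\Dm}{\Delta_{\max}}
\newcommand{\Bm}{B_{\max}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Es}{E^{\mathrm{s}}}
\newcommand{\Et}{E^{\mathrm{tx}}}
\newcommand{\E}{\mathbb{E}}

\title{Threshold Policies for Age of Information with HARQ and Energy Harvesting: Not Optimal, but Within a Factor of Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimization of the average age of information (AoI) is considered for an energy harvesting transmitter that has a finite battery, pays for sensing as well as for transmission, and uses hybrid automatic repeat request (HARQ). Ceran, G\"und\"uz and Gy\"orgy stated that this problem always has an optimal policy of threshold type in the AoI at the receiver. This statement is shown to be false, already for independent energy arrivals. With Markov arrivals, no bounded number of thresholds suffices, whatever the error probabilities of the HARQ scheme. A corrected theorem is then proved for the whole model. Among the policies that persist in retransmitting a failed update, a policy with one threshold per harvesting state and battery level is exactly optimal. Its average AoI is at most $\min\{3,(1+3g(0))/(1-g(0))\}$ times the unrestricted optimum, where $g(0)$ is the error probability of a first transmission.
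\end{abstract}

\section{Introduction}

A sensor that lives on harvested energy has to decide when a status update is worth its cost. The usual measure of the outcome is the age of information (AoI), which is the age of the freshest update that the receiver has decoded. Threshold policies, which act once the AoI is large enough, are attractive in such energy harvesting (EH) systems because they are easy to store and to learn.

Threshold policies are known to be optimal for finite batteries and error-free channels \cite{bacinoglu,arafa_finite,hatami}. For erasure channels, \cite{arafa_feedback} studies a unit battery and policies that apply a threshold to the first attempt and are greedy afterwards. With a sensing cost and plain automatic repeat request (ARQ), threshold results are available when energy is priced rather than stored \cite{gong}, and for the peak AoI of a node that performs one operation per recharge \cite{ozel}. Recently, Banerjee and Ulukus \cite{banerjee} treated rateless coding with a unit battery and Bernoulli arrivals. They obtain a threshold in the age of the packet, thresholds in the receiver's AoI under additional conditions, and a policy within a factor $3/2$ of the optimum. A failure of monotonicity in the battery level, but not in the AoI, is noted in \cite{gindullina} for a model with several sources.

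The model of Ceran, G\"und\"uz and Gy\"orgy \cite{source} combines an arbitrary finite battery, Markov energy arrivals, a sensing cost and hybrid ARQ (HARQ). Their main result, \cite[Theorem~1]{source}, states that some optimal policy is monotone in the receiver's AoI: as this AoI grows and the rest of the state is held fixed, the policy first idles, then sends a new update, and finally retransmits.

In this paper, we show that this theorem is false, so that it cannot be strengthened as it stands, and we prove what threshold policies do guarantee in the same model. The contributions are the following.
\begin{itemize}
\item An explicit instance with independent and identically distributed (i.i.d.) arrivals and a two-unit battery is given in which no optimal policy is monotone, under any ordering of the actions (Theorem~\ref{thm:iid}).
\item For every HARQ error profile, including plain ARQ, there are instances in which every optimal policy switches arbitrarily many times between idling and retransmitting as the AoI grows (Theorem~\ref{thm:many}).
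\item When failed updates are always retransmitted, the optimum is shown to be attained by thresholds that depend only on the harvesting state and the battery level (Theorem~\ref{thm:threshold}).
\item This policy is shown to be within a factor $3$ of the unrestricted optimum, and within a factor that tends to $1$ as the channel improves. Both bounds are uniform in the battery size, the energy costs and the EH process (Theorem~\ref{thm:ratio}).
\end{itemize}

Section~\ref{sec:model} describes the model. Section~\ref{sec:mdp} gives the Markov decision process (MDP) and the counterexamples, and Section~\ref{sec:persistent} gives the corrected result. Section~\ref{sec:conclusion} concludes, and the longer proofs are collected in the Appendix.

\section{System Model}
\label{sec:model}

We use the model of \cite{source}. In each slot $t$ the transmitter idles ($A_t=\idle$), samples and sends a new update ($A_t=\new$), or retransmits its pending undecoded update ($A_t=\retx$). These actions consume $c(\idle)=0$, $c(\new)=\Es+\Et$ and $c(\retx)=\Et$ units of energy, where $\Es\ge0$ and $\Et\ge1$ are integers. The battery has capacity $\Bm\ge\Es+\Et$ and satisfies
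\begin{equation}
c(A_t)\le B_t,\qquad B_{t+1}=\min\{B_t+E_t-c(A_t),\,\Bm\}.
\label{eq:battery}
\end{equation}
The harvest $E_t$ is an irreducible Markov chain on a finite set $\mathcal E\neq\{0\}$ of nonnegative integers. It is observed in slot $t$ and can be spent from slot $t+1$ on. In \cite{source}, $\mathcal E$ is an interval $\{0,\dots,E_{\max}\}$ and a zero harvest is possible in every slot. Our counterexamples meet these conditions, and our positive results do not need them.

An update that has already failed $r$ times fails again with probability $g(r)$, independently of the harvests. Here $1>g(0)\ge\dots\ge g(\Rm)>0$, $\Rm\ge1$, and $g(r)=g(\Rm)$ for $r>\Rm$. We write $p_r=1-g(r)$. The outcome is fed back at the end of the slot.

Let $\Delta^{rx}_t$ be the AoI at the receiver, $\Delta^{tx}_t$ the age of the latest sample, and $R_t$ the number of failures of the pending update, with $R_t=0$ if none is pending. Both ages are capped at $\Dm\ge2$. With $y'=\min\{y+1,\Dm\}$, the triple $(\Delta^{rx}_t,\Delta^{tx}_t,R_t)=(\delta,d,r)$ moves to
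\[
\begin{cases}
(\delta',d',r) & \text{under } \idle,\\
(1,1,0) \text{ on success, } (\delta',1,1) \text{ on failure,} & \text{under } \new,\\
(d',d',0) \text{ on success, } (\delta',d',\min\{r+1,\Rm\}) \text{ on failure,} & \text{under } \retx.
\end{cases}
\]
Action $\retx$ requires $r\ge1$. When the age of a pending update reaches $\Dm$, the update \emph{expires} and $r$ is reset to $0$. Initially $R_0=0$ and $\Delta^{tx}_0=\Delta^{rx}_0$.

\begin{problem}
\label{prob}
Over all causal, possibly randomized policies $\pi$ that satisfy \eqref{eq:battery}, find
\[
J^*=\inf_\pi J(\pi),\qquad J(\pi)=\limsup_{T\to\infty}\frac1{T+1}\,\E\sum_{t=0}^T\Delta^{rx}_t .
\]
\end{problem}

\section{MDP Formulation}
\label{sec:mdp}

The state is $s=(e,b,\delta,d,r)$, where $e$ is the harvest and $b$ is the battery level. Only two kinds of states occur: those with $r=0$ and $d=\delta$, and those with $1\le r\le d<\delta$. The optimality equation is
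\begin{equation}
h(s)+J=\min_aQ(s,a),\qquad Q(s,a)=\delta+\E[h(S_{t+1})\mid S_t=s,A_t=a],
\label{eq:acoe}
\end{equation}
where $a$ ranges over the feasible actions. We use the following standard facts on finite MDPs \cite[Ch.~8]{puterman}. If $(J,h)$ solves \eqref{eq:acoe}, then $J=J^*$ for every initial state, and any stationary policy that selects minimizers of $Q$ is optimal. Moreover, a stationary policy $\pi$ with a single recurrent class and stationary state-action law $\mu$ satisfies
\begin{equation}
J(\pi)-J^*=\sum_{s,a}\mu(s,a)\Big[Q(s,a)-\min_{\tilde a}Q(s,\tilde a)\Big],
\label{eq:gap}
\end{equation}
as is seen by averaging \eqref{eq:acoe} over $\mu$.

For two states with the same harvest, write $(e,b,\delta,d,r)\preceq(e,\tilde b,\tilde\delta,\tilde d,\tilde r)$ if $b\ge\tilde b$, $\delta\le\tilde\delta$, and
\[
\text{either}\quad \delta\le\tilde d,\qquad\text{or}\quad d\le\tilde d\ \text{ and }\ r\ge\tilde r .
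\]
A function $h$ is \emph{order preserving} if $s\preceq\tilde s$ implies $h(s)\le h(\tilde s)$.

\begin{lemma}
\label{lem:order}
Equation \eqref{eq:acoe} has an order preserving solution.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

\subsection{Structure of the Optimal Policy}

According to \cite[Theorem~1 and Eq.~(10)]{source}, there are thresholds $\mathcal T_{\new}\le\mathcal T_{\retx}$, depending on $(e,b,d,r)$, such that it is optimal to take $\idle$ for $\delta<\mathcal T_{\new}$, $\new$ for $\mathcal T_{\new}\le\delta<\mathcal T_{\retx}$, and $\retx$ for $\delta\ge\mathcal T_{\retx}$. The argument given there aims at the submodularity of $Q$ in $(\delta,a)$, but does not work out the cases of its induction that involve $\new$. The conclusion fails in a small instance.

\begin{theorem}
\label{thm:iid}
Let $\Es=\Et=1$, $\Bm=2$, $\Dm=8$, $\Rm=2$ and $(g(0),g(1),g(2))=(0.5,0.49,0.2)$. Let the harvests be i.i.d.\ on $\{0,1,2\}$ with probabilities $(\varepsilon/3,\varepsilon/3,1-2\varepsilon/3)$. For all sufficiently small $\varepsilon>0$, every optimal stationary policy takes the actions
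\[
\retx,\ \retx,\ \new,\ \new,\ \retx
\]
in the states $(1,2,\delta,1,1)$ with $\delta=2,3,4,5,6$, respectively.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

The next result shows that the failure is not caused by a small age cap or by a special choice of $g$, and that allowing more thresholds does not repair it.

\begin{theorem}
\label{thm:many}
Fix any error profile $g$ and any positive integers $\sigma$, $\tau$ and $N$. There are integers $\kappa$, $\Delta_0$ and $M<\delta_0<\delta_1<\dots<\delta_{2N}$ with the following property. Let $\Es=\kappa\sigma$, $\Et=\kappa\tau$ and $\Bm=\Es+\Et$. For every $\Dm\ge\Delta_0$, there is an EH chain on $\{0,\dots,\Bm\}$, with all transition probabilities positive, under which every optimal stationary policy $\pi^*$ satisfies
\[
\pi^*(1,\Et,\delta_j,M,1)=
\begin{cases}\retx & \text{for even } j,\\ \idle & \text{for odd } j.\end{cases}
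\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:many}.
\end{proof}

The mechanism is battery overflow. A transmitter that keeps its energy may be pushed by the next arrivals to sample early, whereas one that spends it on a retransmission can wait for a better sampling time. Idling can therefore shorten the expected time to the next delivery, and then a larger AoI favors idling. Other arrival patterns have the opposite effect, and a mixture of patterns produces the alternation.

In both theorems the listed states are recurrent under every optimal policy, and every double-threshold policy has average AoI strictly above $J^*$.

One monotonicity does hold for Problem~\ref{prob}, in the age of the pending update. Results of this kind are known for related models \cite{gong,ozel,banerjee}.

\begin{proposition}
There is an optimal stationary policy that preempts a pending update if and only if $d\ge\mathcal D(e,b,\delta,r)$, for thresholds $\mathcal D$ that are nondecreasing in $r$.
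\end{proposition}
\begin{proof}
Take $h$ from Lemma~\ref{lem:order} and choose $\new$ whenever it minimizes $Q$. The value $Q(s,\new)$ does not depend on $(d,r)$. The coupling in Appendix~\ref{app:order} uses $\new$ only to imitate $\new$, so $\min_{a\ne\new}Q(s,a)$ is order preserving. For $r\ge1$ it is therefore nondecreasing in $d$ and nonincreasing in $r$.
\end{proof}

\section{Persistent Threshold Policies}
\label{sec:persistent}

Call a policy \emph{persistent} if, whenever an update is pending, it retransmits if $B_t\ge\Et$ and idles otherwise. Let $J^{\mathrm P}$ be the infimum of $J(\pi)$ over all causal, possibly randomized persistent policies, from the given initial state.

\subsection{Exact Optimality within the Class}

\begin{theorem}
\label{thm:threshold}
There are thresholds $\mathcal T(e,b)\in\{1,\dots,\Dm+1\}$ such that, from every initial state, $J^{\mathrm P}$ is attained by the policy
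\begin{equation}
A_t=\begin{cases}
\new & \text{if } R_t=0 \text{ and } \Delta^{rx}_t\ge\mathcal T(E_t,B_t),\\
\retx & \text{if } R_t\ge1 \text{ and } B_t\ge\Et,\\
\idle & \text{otherwise.}
\end{cases}
\label{eq:policy}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Policy \eqref{eq:policy} is a HARQ analogue of the threshold-greedy policies of \cite{arafa_feedback}. The restriction to persistent policies is proposed in \cite{source} as a simplification, and a threshold form is asserted there with thresholds that may also depend on $(d,r)$. Since $d=\delta$ when $r=0$, every deterministic stationary persistent policy has that form. Theorem~\ref{thm:threshold} removes the dependence on $d$. It leaves at most $|\mathcal E|(\Bm+1)$ parameters, regardless of $\Dm$ and $\Rm$.

\subsection{Comparison with the Unrestricted Optimum}

\begin{theorem}
\label{thm:ratio}
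In every instance of Problem~\ref{prob}, the policy of Theorem~\ref{thm:threshold} has average AoI
\[
J^{\mathrm P}\le\min\Big\{3,\ \frac{1+3g(0)}{1-g(0)}\Big\}\,J^* .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ratio}.
\end{proof}

The factor $3/2$ in \cite{banerjee} compares a closed-form average AoI with an explicit lower bound, both specific to a unit battery with Bernoulli arrivals. Here we instead let a persistent transmitter simulate an optimal one, and we compare the two trajectories.

\begin{remark}
\label{rem:lower}
For persistent policies, the constant $3$ cannot be lowered to $1.9$. Let $E_t\equiv\Bm$, $g\equiv1-p$ and $\Dm\to\infty$. Sampling in every slot gives average AoI $1/p$. By the renewal-reward theorem, the threshold $\mathcal T$ gives $\E K+\E[X(X-1)]/(2\E X)$, where $K$ is geometric with mean $1/p$ and $X=\max\{K,\mathcal T\}$. This is the waiting problem of \cite{yates,sun}. As $p\to0$, the ratio $J^{\mathrm P}/J^*$ tends to
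\[
1+\min_{\beta\ge0}\frac{\beta^2+2(\beta+1)e^{-\beta}}{2(\beta+e^{-\beta})}=1+\beta^*\approx1.901,\qquad\text{where } (\beta^*)^2=2e^{-\beta^*}.
\]
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

With HARQ, a sensing cost and a finite battery, optimal status updating need not be monotone in the receiver's AoI, and it can require arbitrarily many thresholds. Threshold policies nevertheless have a guarantee in the whole model: the best persistent policy is of threshold type, and it is within a factor $3$ of the optimum.

Two questions are left open. The worst-case ratio of persistent policies is only located between $1.9$ and $3$. Also, the counterexamples use the smallest useful battery and give no numerical bound on the loss of double-threshold policies. They are therefore consistent with the good performance of these policies in the simulations of \cite{source}.

\appendices

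\section{Proof of Lemma~\ref{lem:order}}
\label{app:order}

Let $s\preceq\tilde s$ and let $\tilde a$ be feasible in $\tilde s$. We choose a feasible action in $s$ and a coupling, with a common next harvest, under which the next states are again ordered. The chosen action never costs more than $\tilde a$, so the batteries stay ordered.
\begin{itemize}
\item If $\tilde a=\idle$, take $\idle$. Each alternative in the definition of $\preceq$ is preserved, unless the second one holds and the update of $s$ expires. In that case the next value of $\tilde d$ is $\Dm$, so the first one holds.
\item If $\tilde a=\new$, take $\new$ with the same outcome.
\item If $\tilde a=\retx$ and $\delta\le\tilde d$, take $\idle$. The first alternative is preserved.
\item If $\tilde a=\retx$ and $\delta>\tilde d$, then $d\le\tilde d$ and $r\ge\tilde r\ge1$. Take $\retx$, and let it succeed whenever the transmission in $\tilde s$ does. After a success in $s$, the first alternative holds. If both fail, argue as for $\idle$.
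\end{itemize}
By value iteration, the optimal $\alpha$-discounted cost $V_\alpha$ is order preserving.

Put $\underline s_e=(e,\Bm,1,1,0)$ and $\bar s_e=(e,\Bm,\Dm,\Dm,0)$. The minimum of $V_\alpha$ is attained at some $\underline s_e$. A system started at $\bar s_e$ can copy the actions of one started at $\underline s_e$, and the two receiver ages agree after $\Dm$ slots. Hence $V_\alpha(\bar s_e)\le V_\alpha(\underline s_e)+\Dm^2$. Idling reaches $\bar s_e$ from any state in finite expected time. So $\max V_\alpha-\min V_\alpha$ is bounded uniformly in $\alpha$. Along a sequence $\alpha\uparrow1$, the pair $\big((1-\alpha)\min V_\alpha,\ V_\alpha-\min V_\alpha\big)$ converges, and the discounted optimality equation becomes \eqref{eq:acoe}. \qed

\section{A Perturbation Lemma}
\label{app:perturb}

In Appendices~\ref{app:perturb}--\ref{app:many}, we take $B=\Bm=\Es+\Et$ and $\mathcal E=\{0,\dots,B\}$. Let $P_0$ be a transition matrix on $\mathcal E$ under which the value $B$ is absorbing and is reached within a bounded number of steps. Let $P_\varepsilon$ follow $P_0$ with probability $1-\varepsilon$ and otherwise draw a uniform value in $\mathcal E$.

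A state is \emph{saturated} if $e=b=B$. Under $P_0$ the saturated states form a closed set, which is entered within a bounded number of slots. A solution of \eqref{eq:acoe} on this set therefore extends uniquely to all states by backward recursion. Call a solution \emph{active} if $h(\underline s_B)=0$ and every saturated state has a minimizing action other than $\idle$.

If $e=B$, the next battery is full whatever the action. Comparing the next states under $\preceq$ gives the following fact for any order preserving $h$:
\begin{equation}
\text{if } e=B,\text{ then } Q(s,\retx)\le Q(s,\idle), \text{ and also } Q(s,\new)\le Q(s,\idle) \text{ when } r=0,
\label{eq:free}
\end{equation}
provided the action is feasible. In particular, order preserving solutions with $h(\underline s_B)=0$ are active.

\begin{lemma}
\label{lem:perturb}
Under $P_0$, equation \eqref{eq:acoe} has exactly one active solution $(J_0,h_0)$, and it is order preserving. Let $Q_0$ be its $Q$-function. Call a state \emph{forced} if it can be reached from some $\bar s_e$, with arbitrary harvests and channel outcomes, along a path on which each action is the unique minimizer of $Q_0$. For all small $\varepsilon>0$, every stationary policy that is optimal under $P_\varepsilon$ uses only minimizers of $Q_0$ in forced states.
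\end{lemma}

\begin{proof}
\emph{Uniqueness.} Two active solutions $h,\tilde h$ have the same $J$, the optimal average cost. Let $\tilde P$ be the transition matrix of a minimizing policy for $\tilde h$ that never idles in saturated states. Then $h-\tilde h\le\tilde P(h-\tilde h)$, so the set on which $h-\tilde h$ is largest is closed under $\tilde P$. From a saturated state, at most two successes lead to $\underline s_B$. The set thus contains $\underline s_B$, and $h\le\tilde h$. By symmetry, $h=\tilde h$.

\emph{Existence and convergence.} Let $h_\varepsilon$ be given by Lemma~\ref{lem:order} for $P_\varepsilon$, with $h_\varepsilon(\underline s_B)=0$. By \eqref{eq:acoe}, $h_\varepsilon(s)$ is at most $\Dm$ times the expected time to reach $\underline s_B$ when sampling whenever possible. Since $h_\varepsilon\ge0$ on states with $e=B$, it is at least $-\Dm$ times the expected time until $E_t=B$. Both times are bounded for $\varepsilon\le1/2$. Every limit point of $(J_\varepsilon,h_\varepsilon)$ as $\varepsilon\to0$ is an order preserving solution for $P_0$, and so is active. Hence $Q_\varepsilon\to Q_0$, and for small $\varepsilon$ every minimizer of $Q_\varepsilon$ minimizes $Q_0$.

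\emph{Recurrence.} Under $P_\varepsilon$ and any stationary policy, each $\bar s_e$ is accessible from every state. Indeed, let the harvests be zero and let all transmissions fail. At most one sample can be taken during this run, so both ages reach $\Dm$. If the battery is not full at that point, one harvest of size $B$ fills it, in a slot in which only $\idle$ is feasible. The harvest in the final state can be any $e$. There is thus a single recurrent class, containing every $\bar s_e$. By \eqref{eq:gap}, an optimal policy uses only minimizers of $Q_\varepsilon$ on it. By induction along the path, it contains every forced state.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}
\label{app:iid}

Let $P_0$ send every value to $2$. Then $P_\varepsilon$ is the i.i.d.\ process of the theorem.

\emph{Saturated states.} Put $w(\delta)=2\delta-2^{\delta-7}$, so that
\[
w(1),\dots,w(8)=\tfrac{127}{64},\ \tfrac{127}{32},\ \tfrac{95}{16},\ \tfrac{63}{8},\ \tfrac{39}{4},\ \tfrac{23}{2},\ 13,\ 14 .
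\]
Put $G(\delta)=0$ for $\delta\le5$, $G(6)=\frac{91}{640}$ and $G(7)=G(8)=\frac{283}{640}$. We claim that $J_0=1+w(1)/2$ and that, up to an additive constant, which we ignore,
\[
h_0(2,2,\delta,d,r)=w(\delta)-G(\delta)\,\mathbf 1[(d,r)=(2,2)].
\]
For this function, $Q(s,\new)=\delta+\frac12w(1)+\frac12w(\delta')=w(\delta)+J_0$. Idling never leads to $(d,r)=(2,2)$, so $Q(s,\new)-Q(s,\idle)=\frac12(w(1)-w(\delta'))<0$. Also,
\[
Q(s,\new)-Q(s,\retx)=(p_r-\tfrac12)w(\delta')-p_rw(d+1)+\tfrac12w(1)+g(r)G(\delta')\mathbf 1[d=1].
\]
For $r=1$ this is at most $0.14-2.02+1+0.22<0$. For $r=2$ and $d\ge3$ it is at most $4.2-6.3+1<0$. For $r=d=2$ it equals $0.3\,w(\delta')-\frac{481}{128}$, whose positive part is $G(\delta)$. So the function solves \eqref{eq:acoe} without idling, and the claim follows from Lemma~\ref{lem:perturb}.

We have also shown that $\new$ is the unique minimizer in saturated states with $r\le1$. Starting from $\bar s_2$, one successful sample followed by $\delta-1$ failed ones, with a final harvest of $1$, leads to $s_\delta=(1,2,\delta,1,1)$. Hence $s_\delta$ is forced.

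\emph{The states $s_\delta$, $2\le\delta\le6$.} After $\idle$ or $\retx$ the next state is saturated, so
\[
Q_0(s_\delta,\retx)=\delta+0.51\,w(2)+0.49\,[w(\delta+1)-G(\delta+1)]<\delta+w(\delta+1)=Q_0(s_\delta,\idle).
\]
After $\new$, the next state has $e=2$ and $b=1$. There the transmitter must idle if the sample succeeded, and by \eqref{eq:free} it is optimal to retransmit if it failed. Therefore
\[
Q_0(s_\delta,\new)=\delta-J_0+\tfrac12[1+w(2)]+\tfrac12\big[\delta+1+0.51\,w(2)+0.49\,(w(\delta+2)-G(\delta+2))\big].
\]
Using $w(2)=2w(1)$ and $w(\delta+1)-\frac12w(\delta+2)=\delta$, we obtain
\[
Q_0(s_\delta,\retx)-Q_0(s_\delta,\new)=-\frac{\delta-127/64}{100}+0.49\Big[\frac{G(\delta+2)}2-G(\delta+1)\Big].
\]
For $\delta=2,\dots,6$ this equals, to five decimals,
\[
-0.00016,\qquad-0.01016,\qquad+0.01468,\qquad+0.00851,\qquad-0.14849 .
\]
The unique minimizers are $\retx,\retx,\new,\new,\retx$, and Lemma~\ref{lem:perturb} completes the proof. \qed

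\section{Proof of Theorem~\ref{thm:many}}
\label{app:many}

We construct $P_0$ and apply Lemma~\ref{lem:perturb} to the states
\[
s(u)=(1,\kappa\tau,M+u,M,1),
\]
in which only $\idle$ and $\retx$ are feasible. Here $M$ is large and $u=\lfloor zM\rfloor$, where $z\in(0,1)$ takes finitely many values. All $O(\cdot)$ terms are uniform in $\kappa$ and $\Dm$. We write $y_+=\max\{y,0\}$.

\subsection{Bounds in Saturated States}

Write $v(\delta,d,r)=h_0(B,B,\delta,d,r)$. We claim that
\begin{equation}
v(\delta+1,\delta+1,0)-v(\delta,\delta,0)\le\frac1{p_0},\qquad v(\delta,2,1)-v(\delta,1,1)\le\frac1{p_0}.
\label{eq:lip}
\end{equation}
In each case, run a minimizing policy that never idles from the second state, and let a system started from the first state copy its actions and outcomes. Equation \eqref{eq:acoe} gives an equality along the former trajectory and an upper bound along the latter.

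For the first bound, the states coincide after the first success. This takes at most $1/p_0$ slots on average, and until then the costs differ by at most $1$ per slot. For the second bound, the copying system idles in place of retransmitting if its update has expired. The costs agree until the states either coincide or become $(j+1,j+1,0)$ and $(j,j,0)$ for some $j$. The first bound then applies.

By \eqref{eq:lip} and order preservation,
\begin{equation}
0\le v(\delta,d,r)\le v(\delta,\delta,0)\le\delta/p_0 .
\label{eq:terminal}
\end{equation}

\subsection{Scenarios}

Let slot $0$ be the slot in which $s(u)$ is visited. A \emph{scenario} of length $L\ge2$ is a list of nominal harvests $m_1,\dots,m_{L-2}\in\{0,\sigma,\tau\}$ for slots $1,\dots,L-2$, in units of $\kappa$. From slot $L-1$ on the harvest is $B$, so the state in slot $L$ is saturated.

Finitely many scenarios with positive weights define $P_0$ as follows. Give all list entries distinct labels $2,\dots,n$, take $\kappa>n^2$, and represent an entry $m$ with label $j$ by the harvest value $\kappa m+j<B$. From the value $1$, the chain selects a scenario with probability proportional to its weight, runs through its list, and moves to $B$. Every other value moves directly to $B$.

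The labels collected from slot $0$ on sum to less than $\kappa$. Hence $\lfloor B_t/\kappa\rfloor$, which determines the feasible actions, evolves as a battery of capacity $\sigma+\tau$ that starts at $\tau$ and receives the nominal harvests.

The scenario is known in slot $1$. So $Q_0(s(u),\idle)-Q_0(s(u),\retx)$ is the weighted mean of the corresponding differences $\Gamma$ for the individual scenarios. We use three types, and assume that $\Dm$ exceeds every age that can occur up to slot $L$.

\emph{Scenario F} has $L=2$. After idling in slot $0$, it is optimal to retransmit in slot $1$, by \eqref{eq:free}. The state in slot $2$ then has the same law as after retransmitting in slot $0$. Only the cost of slot $1$ differs, and
\begin{equation}
\Gamma_F=p_1u .
\label{eq:F}
\end{equation}

The other scenarios have $L=\lfloor HM\rfloor$ for a constant $H$. A delivery in slot $t$ that lowers the AoI by $y$ lowers the total cost of slots $0,\dots,L-1$ by $y(L-1-t)$. The remaining term $h_0(S_L)$ is $O(M)$, by \eqref{eq:terminal}. Measure time and age in units of $M$, so that a delivery at time $t$ that lowers the AoI by $y$ earns the reward $y(H-t)$. Since the number of transmissions before slot $L$ is bounded,
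\[
\Gamma=M^2(\mathcal R_{\retx}-\mathcal R_{\idle})+O(M),
\]
where $\mathcal R_a$ is the limit as $M\to\infty$ of the largest expected reward with first action $a$. If nothing has been delivered yet, the pending update has $y=z$, and an update sampled at time $t$ has $y=1+z+t$.

\emph{Scenario U$_\ell$}, for $0<\ell\le1$, has $H=1+\ell$ and the single nonzero entry $m_M=\sigma$. The total energy is $\sigma+\tau$. So the transmitter either only retransmits, or takes one sample at a time $t\ge1$ and does nothing else.

In the first case it is best to retransmit as early as possible. This earns $z(p_1+\rho\ell)$, where $\rho\in[p_1,1]$ is the probability that the pending update is decoded within $1+\lfloor\sigma/\tau\rfloor$ retransmissions. The second case requires idling in slot $0$, and it earns $p_0\max_{t\ge1}(1+z+t)(1+\ell-t)=p_0(2+z)\ell$. Therefore
\begin{equation}
\mathcal R_{\retx}-\mathcal R_{\idle}=-\lambda_\ell\,(k_\ell-z)_+,\qquad \lambda_\ell=p_1+(\rho-p_0)\ell,\qquad k_\ell=2p_0\ell/\lambda_\ell .
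\label{eq:U}
\end{equation}
As $p_1\le\lambda_\ell\le2$, continuity shows that $k_\ell$ takes every value in $(0,p_0]$.

\emph{Scenario W} has the nonzero entries $m_1=\sigma$ and $m_2=\tau$. Assume that $z<\min\{p_0,H-1\}$. For $y\le H$, put
\[
\Psi(y)=\max_{0\le t\le H}(y+t)(H-t)=yH+\tfrac14(H-y)^2 .
\]
After a retransmission in slot $0$, the energy $\sigma+\tau$ remains, and all of it is stored by slot $3$. It pays either for one sample or for retransmissions only. The latter earn at most $zH<p_0\Psi(1+z)$. Hence
\[
\mathcal R_{\retx}=p_1\big[zH+p_0\Psi(1)\big]+g(1)\,p_0\Psi(1+z).
\]
After idling in slot $0$, there are three possibilities for the first transmission.
\begin{itemize}
\item It is a retransmission. At most $\sigma+\tau$ remains, so the reward is at most $\mathcal R_{\retx}$. This value is attained by retransmitting in slot $1$.
\item It is a sample in slot $3$ or later. Then $\tau$ has overflowed and nothing else can be sent. The reward is at most $p_0\Psi(1+z)$, which is at most $\mathcal R_{\retx}$ because $\Psi(1+z)-\Psi(1)\le zH$.
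\item It is a sample in slot $2$. This leaves energy for exactly one retransmission, and the best reward is $(p_0+g(0)p_1)(1+z)H$.
\end{itemize}
Subtracting gives $\mathcal R_{\retx}-\mathcal R_{\idle}=\min\{0,\phi(z)\}$, where
\begin{equation}
\phi(z)=\frac{p_0}4\big[p_1(H-1)^2+g(1)(H-1-z)^2\big]-g(0)p_1H .
\label{eq:W}
\end{equation}

\subsection{Choice of the Weights}

Let $z_0=p_0g(0)$. As a function of $H$, the value $\phi(z_0)$ is negative at $H=1+z_0$ and tends to infinity with $H$. Fix $H>1+z_0$ in Scenario W so that $\phi(z_0)=0$. Then
\[
\phi(z)=\gamma(z-z_0)^2-\beta(z-z_0),\qquad \gamma=p_0g(1)/4>0,\qquad \beta=2\gamma(H-1-z_0)>0 .
\]
Put $z_j=z_0+j\eta$, with $\eta>0$ so small that $z_N<\min\{p_0,H-1\}$. Then $\phi\le0$ on $[z_0,z_N]$.

Let $I$ be the piecewise linear interpolant of $\phi$ at $z_0,\dots,z_N$, lowered by $\gamma\eta^2/8$. On $[z_j,z_{j+1}]$,
\[
\phi(z)-I(z)=\gamma\eta^2/8-\gamma(z-z_j)(z_{j+1}-z).
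\]
This equals $\gamma\eta^2/8$ at the knots and $-\gamma\eta^2/8$ at the midpoints.

Let $\Lambda$ be the affine function that agrees with $I$ on $[z_{N-1},z_N]$. The slope of $I$ rises by $2\gamma\eta$ at each interior knot, so on $[z_0,z_N]$,
\[
I(z)=\sum_{j=1}^N\omega_j(z_j-z)_+-\omega_0z,
\]
with $\omega_j=2\gamma\eta$ for $1\le j<N$, $\omega_N=\Lambda(0)/z_N$ and $\omega_0=-\Lambda(z_N)/z_N$. We have $\Lambda(z_N)<\phi(z_N)\le0$, and $\Lambda(0)\to\beta z_0>0$ as $\eta\to0$. So we can fix $\eta$ such that all $\omega_j$ are positive.

Give Scenario W the weight $1$ and Scenario F the weight $M\omega_0/p_1$. For $1\le j\le N$, choose $\ell_j$ with $k_{\ell_j}=z_j$, and give Scenario U$_{\ell_j}$ the weight $\omega_j/\lambda_{\ell_j}$. By \eqref{eq:F}--\eqref{eq:W}, $Q_0(s(u),\idle)-Q_0(s(u),\retx)$ is a positive multiple of
\[
M^2[\phi(z)-I(z)]+O(M).
\]
Let $u_j=\lfloor(z_0+j\eta/2)M\rfloor$ and $\delta_j=M+u_j$ for $0\le j\le2N$. For large $M$, the unique minimizer in $s(u_j)$ is $\retx$ for even $j$ and $\idle$ for odd $j$. Fix such an $M$ with $u_0>1+p_0^{-2}$. This determines the scenarios, and we choose $\kappa$ as above. Any integer $\Delta_0>(H+4)M$ exceeds all ages that occur in them.

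\subsection{The States $s(u_j)$ Are Forced}

Consider $s=(0,B,u,u,0)$ with $1+p_0^{-2}<u\le\Dm$. Under $P_0$ the next harvest is $B$. After $\new$ the transmitter must idle for one slot. After $\idle$ it is optimal to sample, by \eqref{eq:free}. With $u'=\min\{u+1,\Dm\}$ and $u''=\min\{u+2,\Dm\}$, \eqref{eq:lip} gives
\begin{align*}
Q_0(s,\new)-Q_0(s,\idle)&=-p_0(u'-1)+p_0[v(2,2,0)-v(1,1,0)]+g(0)[v(u'',2,1)-v(u'',1,1)]\\
&\le-p_0(u-1)+1/p_0<0 .
\end{align*}
So $\new$ is the unique minimizer in $s$. For $u=u_j$, consider the path
\begin{align*}
\bar s_0&\xrightarrow{\ \new,\ \text{success}\ }(0,0,1,1,0)\to\dots\to(B,0,u-1,u-1,0)\to(0,B,u,u,0)\\
&\xrightarrow{\ \new,\ \text{failure}\ }(0,0,u+1,1,1)\to\dots\to(\kappa\tau,0,u+M-1,M-1,1)\to s(u).
\end{align*}
The omitted states have zero harvest. At each unlabeled step the battery is empty, so only $\idle$ is feasible. Thus $s(u_j)$ is forced, and by Lemma~\ref{lem:perturb} the chain $P_\varepsilon$ has the required property for small $\varepsilon$. \qed

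\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

We first show that making a given list of payments early never costs energy.

\begin{lemma}
\label{lem:early}
Two batteries obeying \eqref{eq:battery} receive the same harvests, and in slot $t_0$ the first holds at least as much as the second. The second pays at least $c_j$ in slot $t_j$, where $t_0\le t_1<\dots<t_K$, and may make other payments. The first pays only $c_1,\dots,c_K$, in order and at most one per slot, each as soon as it is affordable. It may abandon the rest of this list at any time. Then the first battery has made its $j$th payment, or has abandoned the list, by the end of slot $t_j$. In slot $t_K+1$ it again holds at least as much as the second.
\end{lemma}

\begin{proof}
Let $b_t,\tilde b_t$ be the two levels, and let $m_t,\tilde m_t$ count the listed payments made before slot $t$. Put $y_t=\sum_{\tilde m_t<j\le m_t}c_j$. We show by induction that $b_t+y_t\ge\tilde b_t$, and that $m_t\ge\tilde m_t$ unless the list has been abandoned.

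If $m_t=\tilde m_t=j-1$ and $t=t_j$, then $b_t\ge\tilde b_t\ge c_j$. So the first battery also pays, unless it has abandoned the list. This preserves the second claim. Let $x,\tilde x$ be the listed amounts paid in slot $t$. Then $y_{t+1}\ge y_t+x-\tilde x$: this is immediate if $m_t\ge\tilde m_t$, and otherwise $y_t=x=0$. Hence
\[
b_{t+1}+y_{t+1}\ge\min\{b_t+y_t+E_t-\tilde x,\ \Bm\}\ge\tilde b_{t+1}.
\]
Finally, $y_{t_K+1}=0$.
\end{proof}

A persistent transmitter treats each update in exactly this way. Its list is $\Es+\Et,\Et,\dots,\Et$, whose length $K$ is the number of transmissions that the update needs, and expiry is abandonment. The variable $K$ has $\Pr(K>j)=\prod_{i<j}g(i)$ and is independent of the harvests.

Persistent policies are the policies of the finite MDP in which each state with $r\ge1$ has a single action. Let $V$ be its optimal $\alpha$-discounted cost. Start from $(e,b,\delta,\delta,0)$ with $b\ge\Es+\Et$; for smaller $b$, set $\mathcal T(e,b)=\Dm+1$. The first sampling slot is a stopping time $\theta\in\{0,1,\dots,\infty\}$ of the harvests, and every such stopping time is feasible.

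Let $C_\theta$ be the first slot after $\theta$ with no pending update, with $C_\infty=\infty$. The cost of using $\theta$ and continuing optimally is
\[
W_\theta(\delta)=\E\Big[\sum_{t<C_\theta}\alpha^t\min\{\delta+t,\Dm\}+\alpha^{C_\theta}V(S_{C_\theta})\Big].
\]
In slot $C_\theta$ both ages equal $C_\theta-\theta$, whether the update was decoded or expired. So neither $C_\theta$ nor $S_{C_\theta}$ depends on $\delta$, and
\begin{equation}
W_\theta(\delta+1)-W_\theta(\delta)=\E\sum_{t<C_\theta}\alpha^t\,\mathbf 1[\delta+t<\Dm].
\label{eq:incr}
\end{equation}
With a common $K$ and common harvests, we have $C_0\le C_\theta$. If the update sampled at $\theta$ is decoded, this is Lemma~\ref{lem:early}. Otherwise $C_\theta\ge\Dm\ge C_0$.

By \eqref{eq:incr}, $W_\theta-W_0$ is nondecreasing in $\delta$ for each $\theta$. So is $\inf_{\theta\ge1}W_\theta-W_0$, which is the cost of idling minus the cost of sampling. Hence a policy of the form \eqref{eq:policy} is $\alpha$-discount optimal from every state.

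There are finitely many such policies, so one of them, $\pi$, is optimal along a sequence $\alpha\uparrow1$. Let $V^{\pi}_\alpha$ denote its discounted cost. For any persistent policy $\tilde\pi$, the Abelian inequality between discounted and time averages gives, along this sequence,
\[
J(\pi)=\lim(1-\alpha)V^\pi_\alpha\le\limsup(1-\alpha)V^{\tilde\pi}_\alpha\le J(\tilde\pi).
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:ratio}}
\label{app:ratio}

By Theorem~\ref{thm:threshold}, it suffices to construct, for each bound, a causal randomized persistent policy that meets it. In both constructions the real transmitter simulates an optimal policy $\pi^*$, from the same initial state and on the same harvests. Let $\Sigma_T$ and $\Sigma^*_T$ be the real and simulated sums of the receiver's AoI over slots $0,\dots,T$.

Write $\bar y=\min\{y,\Dm\}$. For nonnegative integers $L$ and $y$,
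\begin{equation}
\sum_{j=1}^L\min\{j,\Dm\}\ge\frac{\bar L^2}2,\qquad
\sum_{j=1}^L\big[\min\{j+y,\Dm\}-\min\{j,\Dm\}\big]\le\bar y\bar L .
\label{eq:area}
\end{equation}
The second inequality holds because each term is at most $\bar y$ and vanishes for $j\ge\Dm$.

\subsection{The Factor 3}

Let $D_1<D_2<\cdots$ be the slots of the simulated successes, with $D_0=-1$. Cycle $k$ consists of the $L_k=D_k-D_{k-1}$ slots in $(D_{k-1},D_k]$. Its first simulated transmission is necessarily a sample. The real transmitter takes its $k$th sample in that same slot and then persists.

Couple the channels by i.i.d.\ variables $\xi_{k,j}$, uniform on $[0,1]$ and independent of the harvests. The $j$th transmission of real update $k$ succeeds if $\xi_{k,j}>g(j-1)$. The $j$th simulated transmission of cycle $k$ succeeds if $\xi_{k,j}>g(r)$, where $r\le j-1$ counts the earlier failures of the update it carries. Since $g$ is nonincreasing, real update $k$ needs no more transmissions than a completed cycle $k$ contains.

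Apply Lemma~\ref{lem:early} to the cycles in turn. It shows that each real sample is affordable, and that real update $k$ has been decoded or has expired by the end of slot $D_k$. It also shows that the $j$th transmission of this update, if it ever occurs, is no later than the $j$th simulated transmission of the cycle.

The last property makes the policy causal. After a real transmission, the transmitter draws $\xi_{k,j}$ from its conditional law given the feedback. If the simulation needs $\xi_{k,j}$ when the real update is no longer pending, it is drawn uniformly.

In slot $D_k+j$ with $1\le j\le L_{k+1}$, the simulated AoI is at least $\min\{j,\Dm\}$. For $k\ge1$ the real AoI is at most $\min\{j+L_k,\Dm\}$. Indeed, update $k$ was sampled within cycle $k$; if it expired rather than being decoded, then $j+L_k\ge\Dm$. For $k=0$ we bound the real AoI by $\Dm$. Cutting the last cycle at $T$ and using \eqref{eq:area},
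\[
\Sigma_T\le\Sigma^*_T+\Dm^2+\sum_{k\ge1}\bar L_k\bar L_{k+1}\le\Sigma^*_T+\Dm^2+\sum_{k\ge1}\bar L_k^2\le3\Sigma^*_T+\Dm^2 .
\]
Hence $J^{\mathrm P}\le3J^*$.

\subsection{The Factor $(1+3g(0))/(1-g(0))$}

Write $q=g(0)$. Now give the simulation its own independent channel, and let $t_1<t_2<\cdots$ be its sampling slots. Let $K_k$ be the number of transmissions that real update $k$ needs; if the update expires, complete $K_k$ by private randomization. The $K_k$ are i.i.d.\ and independent of $(t_i)$.

Split the indices $1,2,\dots$ into consecutive blocks of lengths $K_1,K_2,\dots$, and \emph{mark} the last index of each block. The real transmitter takes sample $k$ in slot $t_i$, where $i$ is the first index of block $k$, and then persists. The simulation pays $\Es+\Et$ in every slot $t_i$. By Lemma~\ref{lem:early}, each real sample is therefore affordable, and each real update is decoded or expires by the last slot of its block. In particular, the policy is causal.

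Let $i-Z_i$ be the first index of the last block that ends at or before $i$. If there is no such block, put $Z_i=i$. Given the earlier marks, each index is marked with probability at least $1-q$. For $1\le m<i$, the event $Z_i\ge m$ implies that at most one of $i-m,\dots,i$ is marked. For $m=i$, it implies that none of $1,\dots,i$ is marked. Comparison with independent marks gives, in both cases,
\[
\Pr(Z_i\ge m)\le\nu_m:=q^m\big(1+m(1-q)\big),\qquad\text{where}\quad \sum_{m\ge1}\nu_m=\frac{2q}{1-q}.
\]

The two receiver ages agree up to slot $t_1$. Put $t_0=-\Dm$. For $i\ge1$ and $t_i<t\le t_{i+1}$, the simulated AoI is at least $\min\{t-t_i,\Dm\}$, and the real AoI is at most $\min\{t-t_{i-Z_i},\Dm\}$. Let $X_i=\min\{t_{i+1}-t_i,\Dm\}$, with the last interval cut at $T$, so that $X_0=\Dm$. By \eqref{eq:area},
\[
\Sigma_T-\Sigma^*_T\le\sum_{i\ge1}X_i\sum_{m=1}^{Z_i}X_{i-m}.
\]
Condition on the simulation, and use $X_iX_{i-m}\le(X_i^2+X_{i-m}^2)/2$ together with \eqref{eq:area}. This gives
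\[
\E[\Sigma_T-\Sigma^*_T]\le\Big(\sum_{m\ge1}\nu_m\Big)\,\E\sum_{i\ge0}X_i^2\le\frac{2q}{1-q}\big(\Dm^2+2\,\E\Sigma^*_T\big).
\]
Dividing by $T+1$ and letting $T\to\infty$ yields $J^{\mathrm P}\le\frac{1+3q}{1-q}J^*$. \qed

\end{document}
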